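# Susceptible tails of a stochastic SAIRS epidemic model: a square-root law and its breakdown under saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many susceptible individuals can accumulate while a disease is endemic in the stochastic SAIRS model of Zhang et al. (2024). We assume that the invasion rate and the four noise intensities are positive. With bilinear incidence, the stationary law $\pi_0$ satisfies $-\ln\pi_0(S>x)\asymp\sqrt x$, although the infected and recovered classes have power tails. When the noise on the recovered class is no stronger than that on the susceptible class, we find the exact constant. Under the same condition, as the saturation coefficient $b$ tends to zero, this law holds up to an explicit level of order $\ln^2(1/b)$. At larger multiples of that level, the tail probability stays at $b^{\kappa+o(1)}$, where $\kappa$ is the index of the power tails. We also show that the noise condition cannot simply be dropped.

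## 1 Introduction

The size of an outbreak depends on how many susceptible individuals have accumulated before it begins. In an endemic state, the upper tail of the susceptible class therefore measures the potential for exceptional outbreaks. Starting from the deterministic model of Ottaviano et al. (2022), Zhang et al. (2024) proposed the following system for the susceptible, asymptomatic, infected and recovered classes:

$$
\begin{cases}
dS=[\Lambda-FS-\mu S+\gamma R]dt+\sigma_1S\,dB_1,\\
dA=[FS-(\alpha+\delta_A+\mu)A]dt+\sigma_2A\,dB_2,\\
dI=[\alpha A-(\delta_I+\mu+d)I]dt+\sigma_3I\,dB_3,\\
dR=[\delta_AA+\delta_II-(\gamma+\mu)R]dt+\sigma_4R\,dB_4,
\end{cases}
\qquad F=\frac{\beta_AA}{1+bA}+\frac{\beta_II}{1+bI}.\tag{1}
$$

Here the $B_i$ are independent Brownian motions, $d\ge0$ is the disease-induced death rate, and $b$ is the saturation coefficient. We take $b\in[0,1]$ and all other parameters positive.

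Zhang et al. gave sufficient conditions for persistence, extinction and ergodicity. For related SIR, SIRS and SIQRS models, sharp thresholds are known (Du and Nhu 2018; Nguyen et al. 2020; Hening et al. 2024). These works bound moments of small order, but do not determine the tails of the stationary distribution. Moment Lyapunov exponents are known to govern power laws near an invariant point (Baxendale 1991) and at infinity (Kesten 1973; Goldie 1991; Alsmeyer et al. 2021). Our Theorems 1 and 2 adapt those two principles, uniformly in $b$.

The susceptible class behaves differently, because a large value of $S$ triggers the outbreak that removes it. We have found no earlier determination of its tail, even for the SIR model with this type of noise.

Suppose that the invasion rate is positive, and let $\pi_b$ be the endemic stationary distribution. Section 2 defines two exponents that do not depend on $b$: $\theta$ governs near extinction and $\kappa$ governs large populations. Our contributions are as follows.

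(i) If $\sigma_4\le\sigma_1$, then
$$\pi_0(S>x)=e^{-(\chi+o(1))\sqrt x},\qquad \chi=\sqrt{8\theta\beta_A}/\sigma_1 .$$
The order $\sqrt x$ holds for all positive noise intensities, but this value of the constant does not.

(ii) If $\sigma_4\le\sigma_1$ and $x_b=(\kappa/\chi)^2\ln^2(1/b)$, then for each fixed $y>0$,
$$\pi_b(S>yx_b)=b^{\kappa\min\{\sqrt y,\,1\}+o(1)}\qquad(b\downarrow0).$$
Saturation alters the incidence only at population sizes of order $1/b$, yet it takes over the susceptible tail at a level of order $\ln^2(1/b)$.

Section 2 collects notation and lemmas, and Section 3 proves the tail estimates. Section 4 treats constant isolation. Section 5 gives an example, and Section 6 concludes.

## 2 Preliminaries

Write $X=(S,A,I,R)$, $N=S+A+I+R$, $Y=A+I$ and $H=\beta_AA+\beta_II$. Then $H/(1+bY)\le F\le H$. Put
$$(c_1,c_2,c_3,c_4)=(\mu,\ \alpha+\delta_A+\mu,\ \delta_I+\mu+d,\ \gamma+\mu),\qquad \hat c_i=c_i+\sigma_i^2/2,$$
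$$G_i(u,t)=\exp\{-\hat c_i(t-u)+\sigma_i(B_i(t)-B_i(u))\}.$$
The positive constants $c,C$ may change from line to line and never depend on $b$. For a nonnegative matrix, $\|\cdot\|$ is the sum of its entries.

Variation of constants gives, for $u\le t$,
$$S_t=G_1(u,t)e^{-\int_u^tF}S_u+\int_u^tG_1(v,t)e^{-\int_v^tF}(\Lambda+\gamma R_v)\,dv,\tag{2}$$
$$R_t=G_4(u,t)R_u+\int_u^tG_4(v,t)(\delta_AA_v+\delta_II_v)\,dv.\tag{3}$$
Likewise $A_t\ge G_2(u,t)A_u$ and $I_t\ge G_3(u,t)I_u$. By Itô's formula,
$$d\ln H=\beta_AS\,(F/H)\,dt+d\Gamma,\qquad \Gamma_0=0,\tag{4}$$
where $\Gamma$ is an Itô process driven by $B_2,B_3$ whose coefficients are bounded by $C$.

The process $\ln(1+N)$ has drift at most $\Lambda$ and bounded diffusion coefficients. Hence solutions are global, and for fixed $p,T>0$,
$$\mathbb E\sup_{t\le T}(1+N_t)^p\le C(1+N_0)^p.\tag{5}$$
Adding the equations in (1) also gives $\mathbb EN_t\le N_0e^{-\mu t}+\Lambda/\mu$.

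For $\phi=(\phi_1,\phi_4)\in H^1([0,T];\mathbb R^2)$ with $\phi(0)=0$, let
$$\mathcal E(\phi)=\frac12\int_0^T\Big(\frac{\dot\phi_1^2}{\sigma_1^2}+\frac{\dot\phi_4^2}{\sigma_4^2}\Big)dt.$$
We use three classical facts.

**Lemma 1.**

(i) (Cameron–Martin.) *For a Brownian motion $B$ and $h\in H^1[0,T]$ with $h(0)=0$,*
$$\mathbb P(\sup|B-h|\le\varepsilon)\ge e^{-\frac12\int\dot h^2}\,\mathbb P(\sup|B|\le\varepsilon).$$

(ii) (Schilder–Varadhan; see Dembo and Zeitouni 1998.) *Let $\phi_i^n(t)=\ln G_i(0,t/n)$ for $i=1,4$. If $\mathcal A\ge0$ is continuous on $C([0,T];\mathbb R^2)$, then*
$$n^{-1}\ln\mathbb Ee^{-n\mathcal A(\phi^n)}\to-\inf(\mathcal E+\mathcal A).$$

(iii) (Harris 1960.) *Two bounded, coordinatewise nonincreasing functions of finitely many independent real random variables have nonnegative covariance.*

Near the disease-free boundary, (1) is approximated by
$$
\begin{cases}
d\bar S=(\Lambda-\mu\bar S)dt+\sigma_1\bar S\,dB_1,\\
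d\bar A=[(\beta_A\bar A+\beta_I\bar I)\bar S-c_2\bar A]dt+\sigma_2\bar A\,dB_2,\\
d\bar I=(\alpha\bar A-c_3\bar I)dt+\sigma_3\bar I\,dB_3.
\end{cases}\tag{6}
$$
Let $\Psi_t^s$ be the fundamental matrix of $(\bar A,\bar I)$ when $\bar S_0=s$. Dividing by $G_2$ and $G_3$ turns these two equations into a linear ODE with nonnegative coefficients. Thus $\Psi$ increases with the path $\bar S$. Iterating variation of constants shows that the smallest entry $\omega$ of $\Psi_1^0$ has all negative moments, as does $\bar S_1$.

Let $m_t$ be the smaller column sum of $\Psi_t^0$. Then $m_t\ge\min_{i=2,3}G_i(0,t)$, and $\mathbb E\ln m_t\le C(1+t)$ by the analogue of (4). Restarting $\bar S$ from zero at time $t$ gives $m_{t+u}\ge m_tm_u'$, where $m'$ is an independent copy. By Fekete's lemma, for $q\ge 0$ we may define
$$\lambda=\lim_{t\to\infty}\frac{\mathbb E\ln m_t}{t},\qquad \psi(q)=\lim_{t\to\infty}\frac{\ln\mathbb Em_t^{-q}}{t}=\inf_{t>0}\frac{\ln\mathbb Em_t^{-q}}{t}.$$
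The number $\lambda$ is the *invasion rate*.

**Lemma 2.** *If $\lambda>0$, then $\psi$ has a unique positive zero $\theta$. It is negative on $(0,\theta)$ and positive on $(\theta,\infty)$. A sufficient condition for $\lambda>0$ is*
$$R_1^s:=\frac{\Lambda}{\hat c_1\hat c_2}\Big(\beta_A+\frac{\alpha\beta_I}{\hat c_3}\Big)>1.$$
*Under this condition, $\theta$ stays bounded away from zero as $\sigma_1$ decreases to zero.*

*Proof.* The function $\psi$ is convex and $\psi(0)=0$. If $\mathbb E\ln m_T>0$, then $\mathbb Em_T^{-q}<1$ for small $q>0$, so $\psi(q)<0$.

Adding the drift $-k$ to both $\sigma_2B_2$ and $\sigma_3B_3$ multiplies $m_t$ by $e^{-kt}$. Girsanov's theorem and Jensen's inequality therefore give
$$\psi(q)\ge q(k-\lambda)-\tfrac12k^2(\sigma_2^{-2}+\sigma_3^{-2}).$$
Taking $k>\lambda$ shows that $\psi$ is finite and tends to infinity. This proves the first assertion.

For the second, we use a weighted form of the logarithmic Lyapunov function of Zhang et al. Put
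$$r_A=\frac{\Lambda\beta_A}{\hat c_1},\quad r_I=\frac{\Lambda\alpha\beta_I}{\hat c_1\hat c_3},\quad k_1=\frac{r_A+r_I}{\hat c_1},\quad k_3=\frac{r_I}{\hat c_3}.$$
Along either column of $\Psi^0_t$, for $t\ge1$, let $U=-\ln\bar A-k_1\ln\bar S-k_3\ln\bar I$. The arithmetic–geometric mean inequality gives
$$\beta_A\bar S+\frac{r_A\Lambda}{\hat c_1\bar S}\ge2r_A,\qquad \frac{\beta_I\bar S\bar I}{\bar A}+\frac{r_I\Lambda}{\hat c_1\bar S}+\frac{k_3\alpha\bar A}{\bar I}\ge3r_I.$$
So $U$ has drift at most $-\hat c_2(R_1^s-1)$, and its diffusion coefficients are constant. Hence $\mathbb Ee^{\vartheta U_t}$ decays exponentially for some $\vartheta\in(0,1/k_1]$, which can be kept fixed as $\sigma_1$ decreases.

Now $(\bar A+\bar I)^{-1-k_3}\le e^U\bar S^{k_1}$ and $\mathbb E\bar S_t\le\Lambda/\mu$. Cauchy–Schwarz gives $\psi(\vartheta(1+k_3)/2)<0$. Since $\psi(q)\ge-\lambda q$, we get $\lambda>0$ and $\theta>\vartheta/2$. ∎

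The quantity used by Zhang et al. is $R_0^s=3(\Lambda\alpha\min\{\beta_A,\beta_I\})^{1/3}/\sum_i\hat c_i$. It satisfies $(R_0^s)^3\le R_1^s$, so their condition $R_0^s>1$ implies $\lambda>0$.

In a large population with little saturation, infection is almost instantaneous. This suggests comparing $(S+A,I,R)$ with the solution of
$$dZ=MZ\,dt+(\sigma_2Z_1dB_2,\ \sigma_3Z_2dB_3,\ \sigma_4Z_3dB_4)^{\mathsf T},\qquad M=\begin{pmatrix}-c_2&0&\gamma\\ \alpha&-c_3&0\\ \delta_A&\delta_I&-c_4\end{pmatrix}.\tag{7}$$
Its fundamental matrix $\Phi_t$ has positive entries for $t>0$. The function $g(p)=\lim_{t\to\infty} t^{-1}\ln\mathbb E\|\Phi_t\|^p$ is convex, with
$$g(0)=0,\qquad g(1)\le-\mu,\qquad g(p)\ge p^2\sigma_4^2/2-p\hat c_4.$$
It therefore has a unique positive zero $\kappa$, and $\kappa>1$.

The last lemma supplies the constant $\chi$. Given a continuous path $\phi$ and a nonzero pair $s_0,r_0\ge0$, set
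$$r(t)=r_0e^{\phi_4(t)},\qquad s(t)=e^{\phi_1(t)}\Big(s_0+\int_0^te^{-\phi_1}r\Big),\qquad \mathcal A_T(\phi)=\min_{s_0,r_0}\frac{\int_0^Ts}{s(T)}.$$
The ratio is a quotient of linear functions of $(s_0,r_0)$, so the minimum is attained at $(1,0)$ or $(0,1)$. Thus $\mathcal A_T$ is continuous.

**Lemma 3.** *Let $k>0$ and $\sigma=\max\{\sigma_1,\sigma_4\}$. For $T=j^2$ with $j$ a positive integer,*
$$\inf(\mathcal E+k\mathcal A_T)\ge\sqrt{8k}/\sigma-C/j,$$
*where $C$ depends only on $k$ and $\sigma$.*

*Proof.* Normalize $s(T)=1$ and put $w=r/s$ on $(0,T]$. Then $\dot s/s=\dot\phi_1+w$ and $\dot w=w(\dot\phi_4-\dot\phi_1-w)$. Expanding the squares gives
$$\dot\phi_1^2+\dot\phi_4^2=(\dot s/s)^2+(\dot\phi_4-w)^2+2\dot w.\tag{8}$$
This is an energy identity for the geometric Pitman transform of Matsumoto and Yor (2000) and O'Connell and Yor (2001). Also,
$$\frac{(\dot s/s)^2}{2\sigma^2}+ks\ge\frac{\sqrt{8k}}{\sigma}\,\frac{d}{dt}\sqrt s.$$
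Integrating from any $t_0\in(0,T]$ and using $w(T)\ge0$, we obtain
$$\mathcal E(\phi)+k\int_0^Ts\ \ge\ \frac{\sqrt{8k}}\sigma\big(1-\sqrt{s(t_0)}\big)-\frac{w(t_0)}{\sigma^2}.$$

We may assume that the left side is at most $\sqrt{8k}/\sigma$. Split $[0,T]$ into $j$ intervals of length $j$. One of them contributes at most $C/j$ to the left side. On it, both $\phi_i$ oscillate by at most $C$, by Cauchy–Schwarz. Its second half contains a point $t_0$ with $s(t_0)\le C/j^2$. Finally,
$$s(t_0)\ge\int_{t_0-j/2}^{t_0}e^{\phi_1(t_0)-\phi_1(v)}r(v)\,dv\ge cj\,r(t_0),$$
so $w(t_0)\le C/j$. ∎

## 3 Tail properties

### 3.1 Stationary distribution and near extinction

**Theorem 1.** *Let $\lambda>0$. For each $b\in[0,1]$, system (1) has a unique stationary distribution $\pi_b$ on $(0,\infty)^4$. Every nonempty open subset $O$ of $(0,\infty)^4$ satisfies $\inf_b\pi_b(O)>0$. Moreover:*

(i) *If $0<q<\theta$, then $\mathbb EY_t^{-q}\le C(1+Y_0^{-q}e^{-ct})$ for every initial state, and $\int Y^{-q}d\pi_b\le C$.*

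(ii) *If $q>\theta$, then $\pi_b(Y\le\varepsilon,\ c\le S\le1,\ R\le1)\ge c\varepsilon^q$ for all $\varepsilon\in(0,1)$.*

*Proof.* **Step 1: negative moments.** Define $m_t^\delta$ like $m_t$, with two changes in (6). Replace $\mu$ by $\mu+(\beta_A+\beta_I)\delta$ in the first equation, and divide the incidence by $1+\delta$ in the second.

Choose $T$ with $\mathbb Em_T^{-q}<1$. By dominated convergence, $\mathbb E(m_T^\delta)^{-q}<1$ for some $\delta>0$. Submultiplicativity gives $\mathbb E(m_t^\delta)^{-q}\le Ce^{-ct}$.

If $Y\le\delta$ on $[u,t]$, then (2) and monotonicity give $Y_t\ge Y_u\,m^\delta(u,t)$, where $m^\delta(u,t)$ is built from the noise increments on $[u,t]$. For integer $t$, one of the following holds:

- $Y_t\ge\delta$.
- $Y<\delta$ on $[0,t]$, so that $Y_t\ge Y_0m_t^\delta$.
- The last time at which $Y\ge\delta$ lies in $[k-1,k]$ for an integer $k\le t$. Then $Y_t\ge\delta\xi_km^\delta(k,t)$, where $\xi_k=\min_{i=2,3}\min_{k-1\le u\le k}G_i(u,k)$.

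The variable $\xi_k$ has all negative moments and is independent of $m^\delta(k,t)$. Summing over $k$ proves the first bound in (i). One more factor of this kind handles noninteger $t$.

**Step 2: stationarity.** Step 1 and the bound on $\mathbb EN_t$ make the time-averaged laws tight in $\{Y>0\}$. The Krylov–Bogoliubov argument gives a stationary distribution satisfying (i) and $\int N\,d\pi_b\le\Lambda/\mu$. It is carried by $(0,\infty)^4$, since all coordinates become positive immediately.

The diffusion is locally uniformly elliptic there, so $\pi_b$ is unique and charges every open set (Khasminskii 2012). Uniform tightness, continuous dependence of solutions and uniqueness make $b\mapsto\pi_b$ weakly continuous. Thus $\pi_b(O)$ is positive and lower semicontinuous on $[0,1]$, and its infimum is positive.

**Step 3: a favorable block of noise.** Fix $\theta<q'<q$. Let $e_T=\mathbb Em_T^{-q'}$, which tends to infinity, and let $h_T(s)=\mathbb E\|\Psi_T^s\|^{-q'}$. The function $h_T$ is nonincreasing and $h_T(0)\le e_T$. The Markov property at time 1 gives
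$$e_{T+1}\le\mathbb E[\omega^{-q'}h_T(\bar S_1)]\le Ch_T(s_*)+\mathbb E[\omega^{-q'};\bar S_1<s_*]\,e_T.$$
Fix $s_*\in(0,1]$ so that the last expectation is at most $1/2$. There are arbitrarily large $T$ with $e_{T+1}\ge e_T$, and along these $h_T(s_*)\to\infty$.

Now start $\bar S$ at $s_*$ and let $E=\{\bar S_T<s_*,\ G_4(0,T)<1/2\}$. The law of $\bar S_T$ tends to an inverse gamma law, so $\liminf_T\mathbb P(E)>0$. Given $B_2,B_3$, both $\|\Psi_T^{s_*}\|^{-q'}$ and $\mathbf 1\{\bar S_T<s_*\}$ are nonincreasing in the increments of $B_1$. Apply Lemma 1(iii), with truncation and polygonal approximation of $B_1$, and use the independence of $B_4$. For a suitable $T$ this yields
$$\mathbb E[\|\Psi_T^{s_*}\|^{-q'};E]\ge h_T(s_*)\mathbb P(E)>\frac q{q-q'}.$$

There is therefore a $\rho\in(0,1)$ with $\mathbb P(E,\ \|\Psi_T^{s_*}\|<\rho)>\rho^q$. Otherwise the left side above would be at most $1+\int_1^\infty y^{-q/q'}dy=q/(q-q')$. For large $K$, the event
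$$E'=E\cap\Big\{\|\Psi_T^{s_*}\|\le\rho-\tfrac1K,\ \ \bar S_T\le s_*-\tfrac1K,\ \ \max_i\sup_{[0,T]}|B_i|\le K\Big\}$$
still has probability at least $\rho^q$.

**Step 4: iteration.** Start (1) in $D=\{S\le s_*,\ R\le\eta,\ Y\le\eta^2\}$. On $E'$, as long as $R\le1$, equations (2), (3) and Gronwall's inequality give $S\le C$, $Y\le CY_0$ and $R\le C\eta$, with $C$ independent of $\eta$. For small $\eta$, these bounds therefore hold on all of $[0,T]$. Using $F\le H$, we get
$$S_t\le\bar S_t+C\eta,\qquad Y_T\le(\|\Psi_T^{s_*}\|+C\eta)Y_0,\qquad R_T\le\eta/2+C\eta^2,\qquad S_T\ge c.$$
So for small $\eta$, we have $X_T\in D$ and $Y_T\le\rho Y_0$. Repeating this $k\ge1$ times under the stationary law gives
$$\pi_b(D\cap\{Y\le\rho^k,\ S\ge c\})\ge\rho^{qk}\pi_b(D).$$
This proves (ii). ∎

### 3.2 Large populations

**Theorem 2.** *Let $\lambda>0$, $p\ge1$ and $p\ne\kappa$. There is $b_p>0$ such that the following hold for $0\le b\le b_p$.*

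(i) *If $p<\kappa$, then $\int N^pd\pi_b\le C$.*

(ii) *If $p>\kappa$, then for all $x\ge1$,*
$$\pi_b(I>x,\ R>x)\ge cx^{-p},\qquad \pi_b(S>x)\ge c(b/x)^p.$$

*In particular, $\pi_0(I>x)$ and $\pi_0(R>x)$ both equal $x^{-\kappa+o(1)}$.*

*Proof.* Fix $T$ and an initial state. Let $V=(S+A,I,R)^{\mathsf T}$ and $Q_t=V_t-\Phi_tV_0$. Then $Q_0=0$, and $Q$ solves (7) with the additional terms
$$\big(\Lambda+(c_2-\mu)S,\ -\alpha S,\ -\delta_AS\big)^{\mathsf T}dt+\big(S(\sigma_1dB_1-\sigma_2dB_2),\,0,\,0\big)^{\mathsf T}.$$
For $p\ge2$, the Burkholder–Davis–Gundy and Gronwall inequalities give
$$\|Q_T\|_{L^p}\le C+C\Big\|\Big(\int_0^TS^2\Big)^{1/2}\Big\|_{L^p}.$$

Since $1\le(1+bY)F/H$, we have $S\le SF/H+CbSF$. Put $L_0=1+\ln(1+N_0)+\ln^-Y_0$. By (4) and (5), the $L^p$ norm of $\int_0^TSF/H$ is at most $CL_0$. By the equation for $A$ and (5), that of $\int_0^TSF$ is at most $C(1+N_0)$. Using $\int S^2\le\sup N\cdot\int S$, we obtain
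$$\|Q_T\|_{L^p}\le C\big[(1+N_0)(L_0+bN_0)\big]^{1/2}.\tag{9}$$
This then holds for $1\le p<2$ as well.

(i) Choose $T$ with $\mathbb E\|\Phi_T\|^p\le4^{-p}$. For small $b$, (9) gives $\|N_T\|_{L^p}\le N_0/2+C(1+\ln^-Y_0)$. By convexity,
$$\mathbb EN_T^p\le\tfrac12N_0^p+C(1+\ln^-Y_0)^p.$$
Iteration and Theorem 1(i) give $\limsup_k\mathbb EN_{kT}^p\le C$ from every initial state. Apply stationarity and Fatou's lemma to $\min\{N^p,K\}$, and let $K\to\infty$.

(ii) Let $\underline\Phi_T$ be the smallest column sum of $\Phi_T$. It is at least the smallest entry of $\Phi_1$ times an independent copy of $\|\Phi_{T-1}\|$. Hence $\mathbb E\underline\Phi_T^{p'}\to\infty$ for $p'\in(\kappa,p)$. As in Step 3 above, there are $T$ and $\rho>1$ with $\mathbb P(\underline\Phi_T>\rho)>\rho^{-p}$.

Choose $\varepsilon>0$ so that, with probability at least $\rho^{-p}+\varepsilon$, we have $\underline\Phi_T\ge\rho+\varepsilon$ and all entries of $\Phi_T$ are at least $2\varepsilon$. Let $D=\{N\ge N_*,\ Y\ge1\}$. For large $N_*\ge1/\varepsilon$ and small $b$, (9) gives $\mathbb P(|Q_T|_1>\varepsilon N_0)\le\varepsilon$ from every state in $D$.

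So with probability at least $\rho^{-p}$, we have $N_T\ge\rho N_0$ and $I_T,R_T\ge\varepsilon N_0$. In particular $X_T\in D$. Iterating as before proves the first bound.

Finally, let $b>0$, so that $F\le(\beta_A+\beta_I)/b$. Restrict the integral in (2) to $[1-b,1]$ and use (3). This gives $S_1\ge cbR_0$ on a noise event of fixed positive probability, and the second bound follows. ∎

### 3.3 The tail of the susceptible class

**Theorem 3.** *Let $\lambda>0$. Let $x\to\infty$, and let $b=b(x)\in[0,1]$ satisfy $x^{-1/2}\ln(1/b)\to a\in(0,\infty]$. The choice $b\equiv0$ corresponds to $a=\infty$. Then every limit point of $-x^{-1/2}\ln\pi_b(S>x)$ lies between*
$$\min\Big\{\frac{\sqrt{8\theta\beta_A}}{\max\{\sigma_1,\sigma_4\}},\ \kappa a\Big\}\quad\text{and}\quad\min\Big\{\frac{\sqrt{8\theta\beta_A}}{\sigma_1},\ \kappa a\Big\}.$$
*In particular, if $\sigma_4\le\sigma_1$, the limit exists and equals $\min\{\chi,\kappa a\}$.*

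Taking $b\equiv0$, and then $x=yx_b$, gives the two formulas in the Introduction.

*Proof.* Put $n=\sqrt x$ and let $X$ be stationary. Steps 1–3 bound the probability from above. Step 4 bounds it from below.

Fix $0<q<\theta$, $1\le p<\kappa$, $0<a'<a$, $\varepsilon\in(0,1)$, $T=j^2$ and $K\ge2$. Put $\tau=T/n$. Let $\mathcal G$ be the event that $Y_0\ge e^{-n^2}$ and, for all $0\le u\le t\le\tau$,
$$|\ln G_1(u,t)|,\ |\ln G_4(u,t)|,\ |\Gamma_t-\Gamma_u|\le\ln K,\qquad N_t\le e^{a'n}.$$
The exponential martingale inequality, (5) and Theorems 1 and 2 give, for large $n$,
$$\mathbb P(\mathcal G^c)\le Ce^{-qn^2}+Ce^{-c_0n(\ln K)^2/T}+Ce^{-pa'n},\tag{10}$$
where $c_0>0$ does not depend on $K$ or $T$. In Steps 1–3, other constants may depend on $K$ and $T$.

On $\mathcal G$, for large $n$, we have $bN\le\varepsilon$. Then (4) gives
$$H/2\le F\le H,\qquad H_t\ge K^{-1}H_u\exp\Big(\frac{\beta_A}{1+\varepsilon}\int_u^tS\Big).\tag{11}$$
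In particular, $F_u\le2KF_t$ and $Y_u\le CF_t$ for $u\le t$. We work on $\mathcal G\cap\{S_\tau>n^2\}$.

**Step 1: $S$ cannot rise abruptly.** By (3) and (11), $R_v\le G_4(t,v)R_t+CF_v$ for $t\le v\le\tau$. Insert this in (2) and use $\int_t^\tau F_ve^{-\int_v^\tau F}dv\le1$. For every $t\in[0,\tau]$,
$$S_\tau\le G_1(t,\tau)e^{-\int_t^\tau F}S_t+\gamma R_t\int_t^\tau G_4(t,v)G_1(v,\tau)e^{-\int_v^\tau F}dv+C.\tag{12}$$

Now let $t\ge\tau/2$ and $h=\min\{\tau/2,1/F_t\}$. For $v\in[t-h,t]$, we have $\int_v^tF\le2K$, and (3) gives $R_v\ge R_t/K-C$. Hence (2) gives $S_t\ge ch(R_t/K-C)$, so that
$$R_t\le C(1+S_t)(n+F_t).\tag{13}$$
The integral in (12) is at most $C\min\{\tau,1/F_t\}$. Combining (12) and (13) gives $S_\tau\le C(1+S_t)$. Therefore $S\ge cn^2$ on $[\tau/2,\tau]$.

**Step 2: the outbreak does not start until just before $\tau$.** By (11) and the bounds on $Y_0$ and $N$, we have $\int_0^\tau S\le Cn^2$. So there is a time
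$$t_*\in[\tau-2n^{-3/2},\ \tau-n^{-3/2}]\quad\text{with}\quad S_{t_*}\le n^4.$$
The estimates above are pathwise, so they apply at this random time. Put $h=(\tau-t_*)/2$. Step 1 and (11) give
$$F_v\ge\bar F:=F_{t_*}e^{c\sqrt n}\qquad(\tau-h\le v\le\tau).$$

Suppose that $F_{t_*}\ge1$. Then (13) gives $R_{t_*}\le Cn^5F_{t_*}$. Since $he^{-h\bar F}\le1/\bar F$, inequality (12) yields
$$S_\tau\le Kn^4e^{-h\bar F}+Cn^5F_{t_*}\big(he^{-h\bar F}+1/\bar F\big)+C\le C+o(1).$$
This contradicts $S_\tau>n^2$. Hence $F_{t_*}<1$, $H_{t_*}<2$, and $F\le2K$ on $[0,t_*]$.

**Step 3: the cost of the delay.** Define
$$\tilde S_t=G_1(0,t)S_0+\gamma R_0\int_0^tG_4(0,v)G_1(v,t)\,dv.$$
By (12) with $t=0$, we have $\tilde S_\tau\ge n^2-C$. By (2), (3) and Step 2, we have $S_t\ge e^{-2K\tau}\tilde S_t$ on $[0,t_*]$. Also $\tilde S_t\le K\tilde S_\tau$ on $[0,\tau]$.

The function $t\mapsto\tilde S_{t/n}$ is one of the paths $s$ in the definition of $\mathcal A_T(\phi^n)$. Thus $\mathcal A_T(\phi^n)\le KT$, and
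$$\int_0^{t_*}S\ \ge\ e^{-2K\tau}(n^2-C)\big(n^{-1}\mathcal A_T(\phi^n)-2Kn^{-3/2}\big)^+\ \ge\ n\mathcal A_T(\phi^n)-C\sqrt n.$$
Since $H_{t_*}<2$, inequality (11) now forces
$$\ln(1/H_0)\ge\frac{\beta_A}{1+\varepsilon}\,n\mathcal A_T(\phi^n)-C\sqrt n.$$

The variable $H_0$ is independent of $\phi^n$. Put $k=q\beta_A/(1+\varepsilon)$. Markov's inequality and Theorem 1(i) give
$$\mathbb P(\mathcal G,\ S_\tau>n^2)\le Ce^{C\sqrt n}\,\mathbb Ee^{-nk\mathcal A_T(\phi^n)}.$$
Apply Lemmas 1(ii) and 3, and add (10). Let $K\to\infty$, then $j\to\infty$, and finally $\varepsilon\downarrow0$, $q\uparrow\theta$, $p\uparrow\kappa$ and $a'\uparrow a$. This proves the upper bound on the probability.

**Step 4: the lower bound.** If $a<\infty$, Theorem 2(ii) gives $\pi_b(S>x)\ge e^{-(\kappa a+o(1))n}$. It remains to prove $\pi_b(S>x)\ge e^{-(\chi+o(1))n}$.

Fix $q>\theta$ and $\varepsilon,\zeta>0$. Now put
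$$t_0=n^{-1/2},\qquad \tau=e^{-\varepsilon}\sqrt\zeta/n,\qquad t_1=t_0-\tau,\qquad f(t)=\zeta/(t_0-t)^2.$$
Then $f(t_1)=e^{2\varepsilon}n^2$ and $\int_0^{t_1}f\le\zeta/\tau$. Consider initial states with
$$c\le S_0\le1,\qquad R_0\le1,\qquad Y_0\le n^{-1}\exp(-\beta_Ae^{2\varepsilon}\zeta/\tau).$$
By Theorem 1(ii), they have probability at least $\exp(-q\beta_Ae^{2\varepsilon}\zeta/\tau-o(n))$. Given such a state, let
$$\varphi(t)=\ln\frac{f(t)}{f(0)}+\frac t{t_1}\ln\frac{f(0)}{S_0},\qquad 0\le t\le t_1.$$
For large $n$, we have $\varphi\ge0$ and $S_0e^{\varphi}\le f$, with equality at $t_1$. Moreover, $\int_0^{t_1}(\dot\varphi+\hat c_1)^2=4/\tau+o(n)$.

By Lemma 1(i), the event $\sup_{t\le t_1}|\ln G_1(0,t)-\varphi(t)|\le\varepsilon$ has probability at least $\exp(-2/(\sigma_1^2\tau)-o(n))$. Conditionally on $B_1$, the other noises are still Brownian motions. So with conditional probability at least $1/2$, we also have $|\Gamma_t|\le1$ and $G_4(u,t)\le2$ for $u\le t\le t_1$.

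On these events, as long as $Y\le1$, we have $R\le C$ and
$$S_t\le G_1(0,t)(S_0+Ct_0)\le e^{2\varepsilon}f(t).$$
Then (4) gives $Y_t\le C/n$, so $Y$ does not reach 1 by time $t_1$. By (2),
$$S_{t_1}\ge e^{-\varepsilon-Ct_0}f(t_1)>n^2.$$
Stationarity now gives
$$\liminf\frac{\ln\pi_b(S>n^2)}n\ge-\frac{e^\varepsilon}{\sqrt\zeta}\Big(\frac2{\sigma_1^2}+q\beta_Ae^{2\varepsilon}\zeta\Big).$$
Take $\zeta=2/(\sigma_1^2\theta\beta_A)$, and let $\varepsilon\downarrow0$ and $q\downarrow\theta$. The right side tends to $-\chi$. ∎

Some restriction on $\sigma_4/\sigma_1$ is necessary, because a surge in $R$ can also fill the susceptible class.

**Theorem 4.** *Let $R_1^s>1$ and $b=0$. Let $\sigma_1$ decrease to zero with all other parameters fixed. Then $\chi\to\infty$, while $\limsup_{x\to\infty}\big(-x^{-1/2}\ln\pi_0(S>x)\big)$ stays bounded.*

*Proof.* The first claim follows from Lemma 2. In the rest of the proof, constants do not depend on $\sigma_1\le1$.

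Start in $D=\{S\le S_*,\ \frac12\le R\le2,\ Y\le\eta\}$, where $\eta<1$. For $0\le u\le t\le1$, require
$$|B_1(t)|\le\mu/4,\qquad G_2(u,t),\,G_3(u,t)\le2e^{-K(t-u)},\qquad |\ln G_4(0,t)+t\ln R_0|\le1/4.$$
This event has probability at least some $p_0(K)>0$. On it, as long as $R\le3$, equation (2) bounds $S$, and Gronwall's inequality gives $Y_t\le2e^{(C-K)t}Y_0$ with $C=C(S_*)$. If $R\le3$ up to time 1, then
$$S_1\le e^{-3\mu/4}S_*+e^{\mu/2}(\Lambda+3\gamma).$$
Choose $S_*$ large, then $K=C+2$, and then $\eta$ small. By (3), $R$ stays below 3 and $R_1\in[\frac12,2]$. So $X_1\in D$ and $Y_1\le Y_0/e$. It follows that
$$\pi_0(D\cap\{Y\le e^{-k}\})\ge p_0^k\,\pi_0(D).$$

From such a state, for small $\tau>0$ and $t\le1$, require
$$|B_1(t)|\le1,\qquad|\Gamma_t|\le C,\qquad\Big|\ln G_4(0,t)-3\ln\frac{1+\tau}{1+\tau-t}\Big|\le1.$$
As in Step 4, this event has probability at least $ce^{-C/\tau}$. As long as $Y\le1$, equations (2) and (3) give $R_t\asymp(1+\tau-t)^{-3}$ and $S_t\le C(1+\tau-t)^{-2}$. By (4), $\ln Y$ increases by at most $C/\tau$.

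Take $k=\lceil C'/\tau\rceil$ with $C'$ large. Then $Y<1$ up to time 1, and (2) gives $S_1\ge c\tau^{-2}$. Hence $\pi_0(S\ge c\tau^{-2})\ge c\,\pi_0(D)e^{-C/\tau}$. Since $\pi_0(D)>0$, the claim follows. ∎

## 4 Isolation control

In the controlled system of Zhang et al., isolation multiplies the incidence by $1-u_2$. We consider a constant level $u_2=u\in[0,1)$ without vaccination, and write $\lambda(u)$, $\chi(u)$ and $x_b(u)$ for the resulting quantities.

**Theorem 5.** *Let $\sigma_4\le\sigma_1$ and $\lambda(u)>0$. Then Theorem 3 holds for the controlled system with the same $\kappa$, and*
$$\chi(u)\le\sqrt{1-u}\;\chi(0),\qquad x_b(u)\ge\frac{x_b(0)}{1-u}.$$

*Proof.* The control multiplies $\beta_A$ and $\beta_I$ by $1-u$, which leaves (7) unchanged. It decreases $m_t$ pathwise, so $\psi$ does not decrease and $\theta$ does not increase. The definitions of $\chi$ and $x_b$ give both inequalities. ∎

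Thus, with bilinear incidence and $\sigma_4\le\sigma_1$, any positive level of isolation that leaves the invasion rate positive makes the susceptible tail strictly heavier.

## 5 Numerical example

**Example 1.** Take the parameters of Example 1 of Zhang et al., leaving $b$ free:
$$\Lambda=30,\quad\beta_A=\beta_I=0.01,\quad\alpha=\gamma=0.5,\quad\delta_A=\delta_I=0.2,$$
$$\mu=2\times10^{-5},\quad d=0.0027,\quad\sigma_i=\sigma=0.05.$$
Here $R_0^s\approx1.132$ and $\sigma_4=\sigma_1$, so Theorem 3 gives an exact limit.

Let $-\nu$ be the Perron eigenvalue of $M$, with positive left eigenvector $w$. The equation
$$(c_2-\nu)(c_3-\nu)(c_4-\nu)=\gamma[\delta_A(c_3-\nu)+\alpha\delta_I]$$
gives $0.00139<\nu<0.00140$. With $z_i=w_iZ_i/\langle w,Z\rangle$, the drift of $\langle w,Z\rangle^p$ is
$$p\langle w,Z\rangle^p\Big(-\nu+\frac{p-1}2\sigma^2\sum_iz_i^2\Big).$$
Since $1/3\le\sum_iz_i^2\le1$, we get $1+2\nu/\sigma^2\le\kappa\le1+6\nu/\sigma^2$. Hence $2.1<\kappa<4.4$.

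For $b=0$, the class $S$ therefore has all moments, while $I$ has finite variance and infinite fifth moment. For every sufficiently small $b>0$, Theorem 2 shows that the fifth moment of $S$ is infinite as well.

## 6 Conclusion

For a positive invasion rate and $\sigma_4\le\sigma_1$, we have determined the logarithmic tail of the susceptible class when $b=0$, and on the scale $\ln^2(1/b)$ as $b\downarrow0$. Two mechanisms attain the rate. In the first, the disease nearly dies out and the noise lifts $S$ before the infection recovers, at cost $\chi\sqrt x$. In the second, the population reaches the saturation scale and infection can no longer empty the susceptible class, at cost $\kappa\ln(1/b)$. The tail is set by the smaller cost.

For $\sigma_4>\sigma_1$, our bounds give the order $\sqrt x$ but not the constant, and Theorem 4 shows that the rate can be smaller than $\chi$. Finding the constant in that range remains open.
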